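# Flow in Planar Graphs with Vertex Capacities and Few Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khuller and Naor gave an $O(n^{1.5}\log n)$ algorithm for finding a flow that meets given demands in a planar graph with vertex and edge capacities, and asked whether the problem can be solved in parallel. For $k$ sources and sinks and arbitrary real capacities, we solve it deterministically in $O(k^2n\log^2 n)+(k\log n)^{O(1)}$ time. We also find a maximum flow in $k^{O(1)}n\log^3 n$ time. Both problems can be solved in $(k\log n)^{O(1)}$ parallel time with polynomially many processors. For polylogarithmic $k$ they are therefore in NC and have near-linear strongly polynomial algorithms; such a sequential bound was known only for $k\le 3$. Our sequential bounds improve on the known ones for $4\le k\le n^{\epsilon}$, for some constant $\epsilon>0$, but not for unrestricted $k$.

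## 1. Introduction

Planarity is a valuable restriction in the study of network flow. It yields fast algorithms whose running time does not depend on the capacities. It also yields parallel algorithms, whereas the general problem is P-complete [GSS]. When only the edges have capacities, a maximum flow in a planar graph can be found in $O(n\log n)$ time for one source and one sink [BK], and in $O(n\log^3 n)$ time for many [BKMNW]. A flow meeting given demands can be found in NC [MN].

Less is known when the vertices have capacities too, because splitting a vertex in two may destroy planarity. Khuller and Naor [KN] introduced this problem. Their most general result (Theorem 4.9 there) is an $O(n^{1.5}\log n)$ bound for circulations, and hence for flows with given demands. They left its parallel complexity open. Kaplan and Nussbaum [KaN] found a maximum flow in $O(n\log n)$ time for $k=2$ terminals (sources and sinks), and Wang [Wa] did the same for $k=3$. For larger $k$ and integer capacities at most $C$, Wang gave a scaling algorithm. Enoch, Fox, Mesica and Mozes [EFMM] improved it to $O(k^3\Delta n\,\mathrm{polylog}(nC))$ time, where $\Delta$ is the maximum degree.

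More general methods also apply. For integer capacities there are almost-linear [CKL] and randomized near-linear [DGG], [Wi] algorithms, whose operation counts grow with $\log C$. For arbitrary capacities, the treewidth bound of Dadush, Orlin, Sidford and Végh [DOSV] gives $n^{1.5+o(1)}$ time. To our knowledge, no published strongly polynomial bound has an exponent below $1.5$, even for four terminals. In parallel, polynomially bounded capacities can be handled through matching [KUW], while the general algorithm of Karczmarz and Pilarski [KP] for real capacities has depth $\tilde O(n)$ on our graphs.

We find a flow with given demands in $O(k^2n\log n\log\Delta)+(k\log\Delta)^{O(1)}$ time (Theorem 4.4). The same bound holds for circulations whose lower bounds are unbalanced at $k$ vertices. A maximum flow and a minimum cut take $k^{O(1)}n\log^3n$ time (Corollary 4.5). All of these can be computed in $(k\log n)^{O(1)}$ parallel time (Theorem 4.6), which answers the question of [KN] for polylogarithmic $k$. The algorithms are deterministic, and the flows they return may be fractional. We obtain no improvement when $k$ is a large power of $n$.

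Several ingredients come from earlier work. Face potentials are due to Hassin [Ha]. The planar relaxation of the vertex capacities, and the idea of cancelling "spurious cycles", come from [KN]. Cancellation by two shortest path computations follows [KaN]. Wang observed, using a count of Guattery and Miller [GM], that an acyclic solution of the relaxation overloads at most $k-2$ vertices. Repeatedly adding all violated constraints, and charging each round to a small certificate, is Clarkson's method [Cl].

The difficulty is that repairing the overloaded vertices may overload others, with no evident end. We overcome it in two steps. First, we prove a Helly-type lemma. If a suitable convex set of flows contains no legal flow, then $O(k)$ positions around the vertices certify this, whatever the degrees. Second, we choose each new flow lexicographically closest to the earlier ones, which places all of them in one such set. This choice can be made by a small linear program.

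## 2. Terminology and preliminaries

Let $G$ be a connected plane graph with $n$ vertices, $O(n)$ edges, no loops, and maximum degree $\Delta\ge2$. Each edge consists of two opposite *darts*. Each dart $e$ and each non-terminal vertex $v$ has a finite capacity $c(e)\ge0$ or $c(v)\ge 0$.

The $k\ge2$ terminals have degree one and no capacity. To arrange this, attach a new terminal to each old one by an edge of large capacity in the appropriate direction and zero capacity in the other. An old terminal that had no capacity receives a large one.

A *flow* $f$ assigns opposite values to opposite darts and has net outflow zero at each non-terminal. The net outflows at the terminals are its *demands*. The *load* of a non-terminal $v$ is $\frac12\sum|f(e)|$, summed over the darts leaving $v$. The vertex is *overloaded* if its load exceeds $c(v)$. A flow is *legal* if $f(e)\le c(e)$ for all darts and no vertex is overloaded.

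A *potential* $p$ is a real function on the faces. Put $\nabla p(e)=p(\mathrm{right}(e))-p(\mathrm{left}(e))$. Two flows have the same demands exactly when they differ by some $\nabla p$, and $p$ is then unique up to a constant. We measure the distance between them by the norm
$$\|\nabla p\|=\max p-\min p .$$

Let $e_1,\dots,e_d$ be the darts leaving a non-terminal $v$, in clockwise order. Between $e_i$ and $e_{i+1}$ (cyclically) lies a *corner* $x$, whose *height* is $h_f(x)=f(e_1)+\dots+f(e_i)$. Each corner lies in a face, whose potential we write as $p(x)$. Up to a constant depending only on $v$, we have $h_{f+\nabla p}(x)=h_f(x)+p(x)$. Let $\mathrm{alt}(v)$ be the number of sign changes in the cyclic sequence of nonzero values $f(e_i)$.

An *interval* $I$ is a sequence of consecutive darts leaving $v$, together with the corners between them and at both ends. Its *width* $w_f(I)$ is the largest height of its corners minus the smallest. It is *monotone* if no two of its darts carry flows of opposite signs. The width of $v$ is the width taken over all its corners.

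A nonempty set $Z$ of *marked* corners at $v$ cuts the darts of $v$ into *$Z$-intervals*. Let $W_f(v,Z)$ be the sum of their widths. We use the same notation when $Z$ has corners at several vertices.

**Proposition 2.1:** *(i) The width of $v$ is at most its load, with equality if $\mathrm{alt}(v)\le2$. (ii) $W_f(v,Z)$ is at most twice the load. (iii) Adding marks never decreases $W_f(v,Z)$, and adding them inside monotone intervals does not change it.*

**Proof:** The load equals both the total ascent and the total descent of the heights around $v$, which gives (i). Next, $w_f(I)\le\sum_{e\in I}|f(e)|$, with equality if $I$ is monotone. Also, when an interval is cut in two, the parts share a corner, so their widths sum to at least its width. This gives (ii) and (iii). □

**Definition 1:** *A flow is* relaxed *if it respects the dart capacities and each non-terminal $v$ has width at most $c(v)$. It is* $Z$-admissible *if, in addition, $W_f(v,Z)\le2c(v)$ for each $v$ that has a mark.*

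A legal flow is $Z$-admissible for every $Z$.

Relaxed flows correspond to flows in the planar *ring network* [KN], [KaN]. There each non-terminal $v$ is replaced by a cycle with one edge per corner, of capacity $c(v)/2$ in both directions. Conservation forces the flows on this cycle to equal the heights, up to orientation and a common constant. They fit exactly when the width is at most $c(v)$.

**The constraint graph.** Fix a flow $f$, bounds $u(e)$ on the darts, and bounds $\omega_I$ on the widths of some intervals of total length $O(n)$. Build a graph on the faces with two kinds of arcs:

- For each dart $e$, an arc from $\mathrm{left}(e)$ to $\mathrm{right}(e)$ of length $u(e)-f(e)$.
- For each two corners $x,y$ of a bounded interval $I$, a *jump* from the face of $x$ to the face of $y$, of length $\omega_I+h_f(x)-h_f(y)$.

The flow $f+\nabla p$ obeys the bounds exactly when $p$ increases along each arc by at most its length. Such a $p$ exists if and only if there is no negative cycle. In that case the condition reads $p(\psi)-p(\phi)\le\delta(\phi,\psi)$ for all faces, where $\delta$ denotes distance.

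If $f$ itself obeys the bounds, the graph can be made sparse. Let $\mu$ be the midpoint of the range of heights on $I$. Replace the jumps of $I$ by one new node, entered from each $x$ at cost $\omega_I/2+h_f(x)-\mu$ and left towards each $y$ at cost $\omega_I/2-h_f(y)+\mu$. All lengths are nonnegative, so Dijkstra's algorithm, with arbitrary initial labels, takes $O(n\log n)$ time.

Time is measured in arithmetic operations and comparisons. We use three known results.

1. With edge capacities only, a maximum flow between two vertices of a directed planar graph can be found in $O(n\log n)$ time [BK].
2. The same task takes $O(a^3n\log^3n)$ time if the graph becomes planar after deleting $a\ge1$ given vertices [BKMNW].
3. For a linear program with an integer matrix, we can find a basic optimal solution, or report that there is none, in time polynomial in the encoding length of the matrix alone. On rational data the numbers have polynomial length [Ta]. See [VY] for real data.

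We also need a standard fact about ordinary networks.

**Lemma 2.2:** *For each source $s$ in turn, and for each sink $t$ in turn, augment by a maximum residual flow from $s$ to $t$. The result is a maximum flow.*

**Proof:** Call a vertex set closed if no residual arc leaves it. A closed set stays closed unless we augment from a source outside it to a sink inside it. After the pair $(s,t)$, some closed set contains $s$ but not $t$. When $s$ is finished, the intersection of these sets contains $s$ and no sink, so it stays closed for good. The union of these intersections over all sources is a saturated cut. □

## 3. Computing the minimum cut

We first show that a relaxed flow can be modified so that few vertices are overloaded. We then prove the certificate lemma and use it to find the capacity of a minimum cut.

### 3.1. Cancelling spurious cycles

**Definition 2:** *A* peak *of a flow $g$ is a nonempty proper subset $U$ of the faces such that $g(e)=0$ when both sides of $e$ are in $U$, and $g(e)<0$ when only $\mathrm{left}(e)$ is in $U$. A* pit *is a peak of $-g$. A flow is* clean *if it has neither.*

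The following observation will be used twice.

(∗) If we walk around a vertex in either direction, starting from a corner in a peak $U$, the height is constant while we stay in $U$ and drops when we leave it.

A clean flow may still contain directed cycles, so we prove the count of [GM], [Wa] for this setting.

**Lemma 3.1:** *A clean relaxed flow overloads at most $k-2$ vertices, and the sum of $\mathrm{alt}(v)$ over these vertices is at most $4(k-2)$.*

**Proof:** We may assume that the flow is nonzero. Let $H$ be the plane graph formed by the edges carrying flow, directed along the flow. Suppose that it has $V$ vertices, $E$ edges, $F$ faces and $\kappa$ components. For a face $\phi$ of $H$, let $\beta(\phi)$ be its number of boundary walks. Let $\tau(\phi)$ be the number of its corners whose two edges both enter or both leave the vertex. These are the places where the direction of the edges reverses along a boundary walk, so $\tau(\phi)$ is even.

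Put $\mathrm{alt}=0$ at the terminals. Counting corners gives $\sum\mathrm{alt}(v)+\sum\tau(\phi)=2E$. Euler's formula gives $V-E+F=1+\kappa$ and $\sum\beta(\phi)=F+\kappa-1$. Hence
$$\sum_{v}\Big(\frac{\mathrm{alt}(v)}2-1\Big)+\sum_\phi\Big(\frac{\tau(\phi)}2+\beta(\phi)-2\Big)=-2 .$$

A face term is negative only if $\beta(\phi)=1$ and $\tau(\phi)=0$. In that case all edges point the same way along the boundary walk, and in particular none occurs on it twice. The faces of $G$ inside $\phi$ then form a peak or a pit. So all face terms are nonnegative.

A terminal of $H$ contributes $-1$, and every other vertex contributes at least $0$. The non-terminals therefore contribute at most $k-2$ in total. By Proposition 2.1(i), an overloaded vertex has $\mathrm{alt}(v)\ge4$, so it contributes at least $\mathrm{alt}(v)/4\ge1$. □

To *flatten* a peak $U$ is to replace $g$ by $g-\varepsilon\nabla\mathbf 1_U$, with $\varepsilon>0$ small enough that $U$ is still a peak. Pits are flattened symmetrically.

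**Lemma 3.2:** *Let $U$ be a peak of $g$.*

*(i) Flattening $U$ moves the flow towards zero on the boundary of $U$, changes no other edge, and increases the width of no interval.*

*(ii) If $f$ is clean and $g=f+\nabla q$, then $q$ does not attain its minimum on $U$. Hence a sufficiently small flattening does not increase $\|g-f\|$.*

*The same holds for pits, with the maximum in place of the minimum.*

**Proof:** In (i), only the widths need an argument. The corners in $U$ are lowered by $\varepsilon$ relative to the others. If all corners of $I$ lie in $U$, its width is unchanged. Otherwise, by (∗), its lowest corner after the flattening lies outside $U$. So its minimum has not decreased and its maximum has not increased.

For (ii), suppose that the set $U'$ of minimizers of $q$ that lie in $U$ is nonempty. Consider a dart $e$ with $\mathrm{left}(e)\in U'$, and recall that $f(e)=g(e)-\nabla q(e)$.

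- If $\mathrm{right}(e)\in U'$, both terms vanish.
- If $\mathrm{right}(e)\in U\setminus U'$, then $g(e)=0$ and $\nabla q(e)>0$.
- Otherwise $g(e)<0$ and $\nabla q(e)\ge0$.

Thus $U'$ is a peak of $f$, a contradiction. □

**Lemma 3.3:** *Let $g$ be relaxed, let $Z$ be a set of marks, and let $f_1,\dots,f_j$ be clean flows with the same demands as $g$. In $O(jn+n\log n)$ time we can find a clean relaxed flow with these demands for which no load, no width of a $Z$-interval, and no distance to an $f_i$ is larger than for $g$.*

**Proof:** If all demands vanish, take the zero flow. It is the only clean flow in this case, because the maximizers of a nonconstant $p$ form a peak of $\nabla p$.

Otherwise, let $\phi_0$ be the face containing some terminal of nonzero demand. The edge of that terminal carries flow and has $\phi_0$ on both sides. So $\phi_0$ lies in no peak or pit.

Write $g=f_i+\nabla q_i$. Put $L(\phi_0)=0$, and $L(\phi)=\max_i(\min q_i-q_i(\phi))$ for the other faces, where an empty maximum is $-\infty$. Form the constraint graph of $g$ with the following bounds: $\max(0,g(e))$ for each dart, $c(v)$ for the width of each vertex, and $w_g(I)$ for each $Z$-interval. The smallest solution with $p\ge L$ is
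$$p(\phi)=\max_\psi\,\big(L(\psi)-\delta(\phi,\psi)\big),$$
and one run of Dijkstra's algorithm finds it. Since $0$ is a solution and $L\le0$, we have $p\le0$.

Let $g'=g+\nabla p$. On each dart, $g'$ lies between $0$ and $g$, so no load has grown. The values of $q_i+p$ lie between $\min q_i$ and $\max q_i$, so no distance has grown.

Suppose that $g'$ has a peak $U$. Then $\phi_0\notin U$, and Lemma 3.2(ii) shows that $p>L$ on $U$. By Lemma 3.2(i), $p-\varepsilon\mathbf 1_U$ is a smaller solution for small $\varepsilon$. So $g'$ has no peak.

Now apply the symmetric procedure to $g'$. It gives $g''=g'+\nabla p'$, which has no pit and lies between $0$ and $g'$ on each dart. Suppose that $g''$ has a peak $U$, and let $U'$ consist of the faces of $U$ on which $p'$ is smallest. Consider the darts whose left face is in $U'$. The flow $g'=g''-\nabla p'$ is zero if the right face is in $U'$, and negative if it is in $U\setminus U'$. If the right face is outside $U$, then $g''$ is negative, and so is $g'$. Thus $U'$ is a peak of $g'$, a contradiction. Hence $g''$ is clean. □

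We refer to this operation as *cleaning*.

### 3.2. A small certificate

Call a nonempty set $K$ of relaxed flows *stable* if it is compact and convex, and all sufficiently small flattenings of each member belong to $K$. The members need not have the same demands.

**Lemma 3.4:** *Let $K$ be stable and contain no legal flow. There is a set $B$ of at most $4(k-2)$ corners, at no more than $k-2$ vertices, such that every $g\in K$ has $W_g(v,B)>2c(v)$ at one of these vertices.*

**Proof:** A *zigzag* $z$ at $v$ is a sequence $x_1,y_1,\dots,x_t,y_t$ of distinct corners of $v$ in cyclic order, where $t=t(z)\ge1$. It defines the linear function
$$z(g)=\sum_{i=1}^t\big(h_g(x_i)-h_g(y_i)\big).$$
A *summit* of $g$ at $v$ is a maximal run of corners of equal height whose two neighbouring corners are lower. A *valley* is defined symmetrically. Their total number is $\mathrm{alt}(v)$. The value $z(g)$ is at most the load of $v$, and equals it if $z$ takes an $x_i$ from each summit and a $y_i$ from each valley.

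Every member of $K$ overloads a vertex, and $K$ is compact. So for some $\eta>0$ the function
$$\Phi(g)=\max_{v,z}\,\big(z(g)-c(v)-\eta\,t(z)\big)$$
is positive throughout $K$. Choose $g^\circ\in K$ to minimize $\Phi$ and, subject to this, to minimize $\sum_e|g^\circ(e)|$.

*Claim 1. If $(v,z)$ attains $\Phi(g)$ for some $g\in K$, then the $x_i$ lie in distinct summits of $g$ and the $y_i$ lie in distinct valleys.*

Each $x_i$ is strictly higher than its neighbours $y_{i-1}$ and $y_i$ in the zigzag. For $t=1$ this holds because $z(g)>0$. For $t\ge2$, deleting an offending pair would not decrease $z(g)$ and would save $\eta$.

If $x_i$ were not in a summit, we could slide it along its run to a higher corner without meeting $y_{i-1}$ or $y_i$, and this would increase $z(g)$. Two of the $x_i$ cannot share a summit, since a lower corner lies between them on either side. The argument for the $y_i$ is symmetric.

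*Claim 2. The flow $g^\circ$ is clean.*

Suppose that it has a peak $U$. Let $g'\in K$ be a small flattening of $U$, and let $(v,z)$ attain $\Phi(g')$. By (∗), no valley of $g'$ meets $U$. By Claim 1, no $y_i$ lies in $U$. Raising $U$ back therefore does not decrease $z$, so $\Phi(g^\circ)\ge\Phi(g')$. But $\sum|g'(e)|<\sum|g^\circ(e)|$, contradicting the choice of $g^\circ$. Pits are symmetric.

*Choosing $B$.* By the minimax theorem, there is a probability distribution on the pairs $(v,z)$ such that
$$\mathbb E\,[\,z(g)-c(v)-\eta\,t(z)\,]\ \ge\ \Phi(g^\circ)>0\qquad\text{for all }g\in K.\tag{1}$$
Taking $g=g^\circ$ shows that every pair in its support attains $\Phi(g^\circ)$. Each such $v$ is overloaded in $g^\circ$, and Claim 1 applies to each such $z$.

Let $X$ be a summit or valley of $g^\circ$ that $z$ uses with positive probability. Let $\mu_X$ be the distribution of the corner used, conditioned on $X$ being used. Put into $B$ a median of $\mu_X$, with respect to the order along $X$. Claim 2 and Lemma 3.1 give the stated bounds on $B$.

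*Verifying $B$.* Fix $g\in K$, and let $\bar h(X)$ be the mean of $h_g$ under $\mu_X$. If $z$ uses the summits and valleys $X_1,Y_1,\dots,X_t,Y_t$ of $g^\circ$, put
$$\bar z=\sum_i\big(\bar h(X_i)-\bar h(Y_i)\big).$$
By linearity, $\mathbb E[\bar z]=\mathbb E[z(g)]$. So by (1), some pair in the support has $\bar z>c(v)$.

The medians of its $2t$ runs cut $v$ into $2t$ intervals, each with one end in a summit and the other in a valley. Consider the two intervals meeting at the median of $X_i$. By dividing the mass at the median suitably, we can assign exactly half of $\mu_{X_i}$ to each. Hence $2\bar h(X_i)$ is at most the sum of the maxima of $h_g$ on these two intervals. Likewise, $2\bar h(Y_i)$ is at least the sum of the minima on the two intervals meeting in $Y_i$.

Summing, $2\bar z$ is at most the total width of the $2t$ intervals under $g$. By Proposition 2.1(iii), this is at most $W_g(v,B)$. Thus $W_g(v,B)>2c(v)$. □

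### 3.3. The value of the cut

Splitting every capacitated vertex gives an ordinary network, whose feasible demands are those of the legal flows in $G$. By Lemma 2.2, the demands of a maximum flow are obtained by solving the following problem at most $k^2$ times, starting from zero demands.

**Augmentation problem.** We are given the demands $b$ of some legal flow, a source $s$ and a sink $t$. Find the largest $\lambda$, denoted $\lambda^*$, for which $b_\lambda=b+\lambda(\mathbf 1_s-\mathbf 1_t)$ is met by a legal flow.

Let $K_\lambda$ be the set of relaxed flows with demands $b_{\lambda'}$ for some $\lambda'\ge\lambda$. If it is nonempty, it is stable by Lemma 3.2(i). If $\lambda>\lambda^*$, it contains no legal flow.

**Theorem 3.5:** *In a planar graph with vertex capacities and $k$ terminals, the capacity of a minimum cut and the demands of a maximum flow can be computed in $O(k^9n\log^3n)$ time.*

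**Proof:** We solve the augmentation problem in $k-1$ rounds, starting with $R=\emptyset$. In round $i$, find the largest $\lambda_i$ such that $b_{\lambda_i}$ is met by a relaxed flow overloading no vertex of $R$. Clean that flow to obtain $g_i$, and add its overloaded vertices to $R$.

Cleaning increases no load, so no vertex is overloaded in two rounds. Also $\lambda_1\ge\dots\ge\lambda_{k-1}\ge\lambda^*$. Suppose that $\lambda_{k-1}>\lambda^*$, and apply Lemma 3.4 to $K_{\lambda_{k-1}}$. By Proposition 2.1(ii), each of the $k-1$ flows $g_i$ overloads one of at most $k-2$ fixed vertices, which is impossible. Hence $\lambda_{k-1}=\lambda^*$.

To implement a round, split the vertices of $R$ and replace the other non-terminals by rings. One maximum flow, with a super-source and a super-sink, meets $b$. A second one, from $s$ to $t$ in the residual network, gives $\lambda_i$. By Lemma 3.1, $|R|\le k^2$, so deleting $O(k^2)$ vertices makes the network planar. A round therefore costs $O(k^6n\log^3n)$, and there are at most $k^3$ rounds in all. □

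## 4. Computing the flow function

Now the demands $b$ are given. The method of Section 3.3 finds the right value, but its last flow may still be illegal. We therefore choose the successive flows more carefully.

**An overview of the algorithm:**

*Step 1.* Find a relaxed flow with demands $b$, and clean it to obtain $g_1$. Let $Z_1$ contain one corner of each non-terminal. Set $i=1$.

*Step 2.* If $g_i$ is legal, output it. Otherwise, consider each $Z_i$-interval that belongs to an overloaded vertex and is not monotone in $g_i$. *Bisect* it by marking a middle corner. Call the enlarged set of marks $Z_{i+1}$.

*Step 3.* Among the $Z_{i+1}$-admissible flows $g$ with demands $b$, find one that lexicographically minimizes $(\|g-g_1\|,\dots,\|g-g_i\|)$.

*Step 4.* Clean this flow with respect to $Z_{i+1}$ and $g_1,\dots,g_i$, obtaining $g_{i+1}$. Increase $i$ and return to Step 2.

If Step 1 or Step 3 finds no flow, then no legal flow exists, and we report this. By Lemma 3.3, $g_{i+1}$ is itself a minimizer for Step 3. By Lemma 3.1, Step 2 bisects at most $4(k-2)$ intervals, since each contains its own sign change.

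### 4.1. The number of rounds

Put $r_0=4(k-2)\lceil\log_2\Delta\rceil$.

**Lemma 4.1:** *Suppose that each of $g_1,\dots,g_r$ is admissible for the corresponding $Z_i$, and that the marks evolve as in Step 2. If all these flows lie in a stable set containing no legal flow, then $r\le r_0$.*

**Proof:** Take $B$ from Lemma 3.4. For each $i$ there is a vertex $v$ with
$$W_{g_i}(v,Z_i\cup B)\ \ge\ W_{g_i}(v,B)\ >\ 2c(v)\ \ge\ W_{g_i}(v,Z_i).$$
By Proposition 2.1, $v$ is overloaded, and some corner of $B$ lies strictly inside a non-monotone $Z_i$-interval at $v$. Step 2 bisects that interval. A fixed corner can lie strictly inside a bisected interval at most $\lceil\log_2\Delta\rceil$ times. □

**Lemma 4.2:** *The algorithm produces at most $r_0$ illegal flows.*

**Proof:** Let $g_1,\dots,g_r$ be illegal, and put $\Theta(g)=(\|g-g_1\|,\dots,\|g-g_r\|)$. Let $K$ consist of the relaxed flows $g$ with demands $b$ for which $\Theta(g)$ is coordinatewise at most some convex combination of $\Theta(g_1),\dots,\Theta(g_r)$. This set is compact and convex, and it contains every $g_i$. Since the $g_i$ are clean, Lemma 3.2 shows that it is stable.

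Let $g^*$ be any legal flow with demands $b$. It was a candidate in every execution of Step 3. So the first $i-1$ coordinates of $\Theta(g_i)$ are lexicographically at most those of $\Theta(g^*)$. The $i$th coordinate is zero for $g_i$ and positive for $g^*$. Thus every $\Theta(g_i)$ is lexicographically strictly smaller than $\Theta(g^*)$.

This property is preserved by taking convex combinations and by decreasing coordinates. Hence $g^*\notin K$, and Lemma 4.1 applies. □

### 4.2. Implementing a round

Step 3 has one variable for each face. We reduce it to a linear program whose size depends only on $k$ and $\log\Delta$.

Fix a flow $f$ with demands $b$. Form its constraint graph for relaxed flows, and assume that it has no negative cycle. A *window* $J$ is a nonempty list of pairs $(\phi,o)$, each consisting of a face and a real offset. Its *spread* under $p$ is the largest value of $p(\phi)+o$ minus the smallest. We need two kinds of window.

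- The window of an interval $I$ pairs the face of each corner $x$ with $h_f(x)$. Its spread is $w_{f+\nabla p}(I)$.
- The window of a flow $g_j=f+\nabla p_j$ pairs every face $\phi$ with $-p_j(\phi)$. Its spread is $\|f+\nabla p-g_j\|$.

For two windows, possibly equal, define
$$D(J',J)=\min\{\delta(\phi',\phi)+o-o' : (\phi',o')\in J',\ (\phi,o)\in J\}.$$

**Lemma 4.3:** *Let numbers $m_J,M_J$ be given for a nonempty family of windows. There is a potential $p$ with $f+\nabla p$ relaxed and $m_J\le p(\phi)+o\le M_J$ for all $J$ and all $(\phi,o)\in J$ if and only if*
$$m_J-M_{J'}\le D(J',J)\qquad\text{for all }J,J'.\tag{2}$$

**Proof:** If $p$ exists, then $m_J-M_{J'}\le p(\phi)+o-p(\phi')-o'\le\delta(\phi',\phi)+o-o'$ for all pairs. Conversely, put
$$p(\phi)=\min_{J'}\ \min_{(\phi',o')\in J'}\big(M_{J'}-o'+\delta(\phi',\phi)\big).\tag{3}$$
The triangle inequality shows that $f+\nabla p$ is relaxed. The upper bounds hold because $\delta(\phi,\phi)=0$. The lower bounds are exactly (2). □

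For Step 3 we take $f=g_1$. We use the windows of $g_1,\dots,g_i$ and those of the $Z_{i+1}$-intervals at vertices with at least two marks. At a vertex with a single mark, every relaxed flow satisfies the admissibility condition. The linear program has variables $m_J,M_J$, the constraints (2), and the constraints
$$\sum_{I\text{ at }v}(M_I-m_I)\le2c(v).\tag{4}$$
We minimize $M_J-m_J$ for the windows of $g_1,\dots,g_i$ in this order, adding each optimum as an upper bound before going on.

Every admissible flow gives a solution in which each $M_J-m_J$ equals the spread. Conversely, (3) turns any solution into an admissible flow whose spreads are at most $M_J-m_J$. So this procedure carries out Step 3.

**Theorem 4.4:** *In a planar graph with real vertex and edge capacities, $k$ terminals and maximum degree $\Delta$, we can find a legal flow with given demands, or determine that none exists, in*
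$$O(k^2n\log n\log\Delta)+(k\log\Delta)^{O(1)}$$
*time. The algorithm is deterministic and strongly polynomial.*

**Proof:** For Step 1, cap the edge of each terminal at its demand and apply Lemma 2.2 to the ring network. This costs $O(k^2n\log n)$ by [BK].

By Lemma 4.2 there are $r=O(k\log\Delta)$ rounds, and hence $O(kr)$ windows. The $O(r^2)$ linear programs have matrices with entries $0,\pm1$. Together they take $(k\log\Delta)^{O(1)}$ time.

Next we bound the cost of maintaining $D$. A round creates $O(k)$ interval windows. For each, we run Dijkstra's algorithm once forwards and once backwards, with initial labels given by the offsets. An $O(n)$ scan then gives its entries against all interval windows.

If one of $J,J'$ is the window of a flow $g_j$, the minimum defining $D(J',J)$ is attained with $\phi=\phi'$. This is because $g_j$ is relaxed, so that $\delta(\phi',\phi)\ge p_j(\phi)-p_j(\phi')$. All new entries of this kind therefore cost $O(rn)$ per round.

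Evaluating (3) and cleaning cost $O(rn+n\log n)$. A round thus takes $O(kn\log n)$ time apart from its linear programs, and the bound follows.

Finally, consider rational data, scaled to be integral. Outside the linear programs we only add, subtract, compare and halve. By Cramer's rule, a basic solution multiplies the common denominator by an integer of $(k\log\Delta)^{O(1)}$ bits, and this happens $O(r^2)$ times. The flows $g_j$ are bounded by the capacities, and we normalize each $p_j$ to vanish on a fixed face. So all numbers have polynomial length. □

### 4.3. Computing circulations and maximum flows

In the circulation problem of [KN] there are no terminals, and the flow on each edge must lie in a given range, which need not contain zero. Let $f_0(e)$ be the point of that range nearest to zero. Let $b(v)$ be the net inflow of $f_0$ at $v$, and call $v$ *unbalanced* if $b(v)\ne0$.

Every permitted value satisfies $|f(e)|=|f_0(e)|+|f(e)-f_0(e)|$. So it suffices to find $f-f_0$, whose ranges contain zero. Attach a terminal of demand $b(v)$ to each unbalanced vertex, and give each original vertex the capacity
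$$c(v)-\tfrac12\sum_{e\text{ leaving }v}|f_0(e)|+\tfrac12|b(v)| .$$
If one of these capacities is negative, the problem is infeasible. Otherwise the legal flows of the new instance correspond exactly to the feasible circulations. If no vertex is unbalanced, the zero flow solves the new instance.

**Corollary 4.5:** *The planar circulation problem with vertex capacities and at most $k$ unbalanced vertices can be solved within the bound of Theorem 4.4. With $k$ terminals, a maximum flow and a minimum cut can be found in $k^{O(1)}n\log^3n$ time.*

**Proof:** The first statement follows from the reduction above. For the second, apply Theorem 4.4 to the demands given by Theorem 3.5. A search of the residual split network then gives the cut. □

### 4.4. The parallel algorithm

**Theorem 4.6:** *For $k$ terminals or unbalanced vertices, the problems of Theorem 4.4 and Corollary 4.5 can be solved deterministically in $(k\log n)^{O(1)}$ time on an arithmetic PRAM with $n^{O(1)}$ processors. For polylogarithmic $k$ and integer data written in binary, they are in NC.*

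**Proof:** *Given demands.* We perform Step 1 as in [MN]. Route the demands along a spanning tree, ignoring capacities, and compute all distances in the constraint graph by repeated squaring. A negative cycle means that no relaxed flow exists. Otherwise the distances from one face give the required potential.

A round consists of shortest path computations, sums and minima, which take polylogarithmic time, and of linear programs, which one processor solves in $(k\log n)^{O(1)}$ time. Lemma 4.2 bounds the number of rounds.

*Maximum flow.* It suffices to solve the augmentation problem, since reachability in the residual network also takes polylogarithmic time. Start from the marks $Z_1$ and run $r=r_0+1$ rounds. In round $i$, find the largest $\lambda_i$ such that $b_{\lambda_i}$ has a $Z_i$-admissible flow. Clean that flow with respect to $Z_i$, and bisect as in Step 2. The $\lambda_i$ do not increase and are at least $\lambda^*$. If $\lambda_r>\lambda^*$, then all $r$ flows lie in $K_{\lambda_r}$, contrary to Lemma 4.1. So $\lambda_r=\lambda^*$.

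To find $\lambda_i$, use the base flow $f+\lambda\chi$, where $f$ has demands $b$ and $\chi$ is a unit flow on a simple path from $s$ to $t$. Each arc length and each offset is an affine function of $\lambda$ with slope $0$ or $\pm1$. Let $N=O(n)$ be a power of two that is at least the number of faces. By repeated squaring, compute for every two faces and every total slope the smallest constant term of a walk with at most $N$ arcs.

The closed walks determine the bounded range of $\lambda$ in which there is no negative cycle. On that range each $D(J',J)$ is a minimum of $O(n)$ known affine functions with integer slopes of magnitude $O(n)$. Here we use the interval windows, together with a one-face window so that the family is nonempty.

The pairwise intersections of these functions cut the range into polynomially many closed segments. On each segment all entries of $D$ are affine, so (2) and (4) form a linear program with $\lambda$ as one more variable. Its matrix has encoding length $(k\log n)^{O(1)}$. We maximize $\lambda$ on all segments at once, take the best solution, and recover the flow by (3).

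For integer data, $\lambda^*$ is an integer and only the marks pass from one of these rounds to the next. All numbers thus have polynomial length, as in Theorem 4.4, and arithmetic on such numbers is in NC. □

## 5. Conclusions and open problems

With $k$ terminals, the effect of the vertex capacities beyond their planar relaxation is captured by $O(k)$ corners, and $O(k\log\Delta)$ rounds suffice to account for it. For bounded $k$ and bounded degree, a flow with given demands takes $O(n\log n)$ time, matching the bound of [BK] for a single pair with edge capacities only.

Our bounds are polynomial in $k$, and we have not tried to optimize the exponents. The main question left is the case of many terminals. Is the circulation problem with vertex capacities in NC for all $k$, and does it have a strongly polynomial $O(n\,\mathrm{polylog}\,n)$ algorithm? It would also be interesting to replace the linear programs of Section 4.2 by a combinatorial procedure.
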